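# On the Price of Subsampling Stability for Community Recovery over Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—The subsampling stability mechanism obtains edge differential privacy (DP) by clustering many edge-subsampled copies of a graph and releasing a partition only if it recurs. We ask whether it can deliver partial recovery in the binary stochastic block model (SBM). To this end, we study the largest probability with which any algorithm returns the same partition, with a prescribed correlation to the truth, on two subsamples. We find its exact exponential rate when the sampling probability tends to zero. For any fixed positive correlation, it tends to one if and only if a single subsample permits exact recovery. The mechanism therefore has a sharp all-or-nothing threshold. Spectral clustering attains this threshold, and no other base algorithm lowers it.

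**Index Terms**—Differential Privacy, Stochastic Block Model, Community Detection, Subsampling, Replicability, Spectral Clustering.

## I. Introduction

Community recovery in the SBM normally degrades gradually. Exact recovery needs degrees of order $\log n$ [5], [6], but almost all vertices can still be labeled correctly in much sparser graphs [7]. It is natural to expect the same of private algorithms.

Koskela, Seif and Goldsmith [1] study partial recovery for three edge-private versions of spectral clustering. One of them is the subsampling stability mechanism. It runs a non-private base algorithm on many subsamples and releases the most frequent output if that output has a large enough lead. They state an overlap bound for it, with a proof sketch that follows a vertex-by-vertex vote. The privacy test, however, is applied to the histogram of *whole labelings*. A partially correct labeling can be released only if different subsamples lead to exactly the same mistakes.

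A base algorithm could be designed to make this happen. For example, it could round its estimate to a sparse codebook, giving up accuracy to gain repeatability. We determine what any such design can achieve.

**Related Work.** The mechanism is due to Thakurta and Smith [2] (see also [3]) and was applied to SBMs in [4] and [1]. These works give sufficient conditions for particular base algorithms. Other edge-private recovery algorithms appear in [9]–[11].

Returning the same output on two independent samples is called replicability [12]. Its links to DP are developed in [13], and its links to isoperimetry, for mean estimation, in [14]. The closest antecedent of our result is by Bogdanov and Mossel [15]. They find the optimal exponent for agreeing on nearly uniform bits from two noisy copies of a uniform string. In our problem the output must be accurate, the channel from labels to graph is not a product over vertices, and the two samples share edges. We know of no earlier threshold or exponent for replicable community detection.

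Our algorithm uses correlated sampling from the squared entries of a unit vector, an idea from parallel repetition [16], [17]. Our converse uses a weighted Schur test, and our posterior estimate is a cavity argument in the sense of [19].

**Key Outstanding Challenge.** When one subsample is too sparse for exact recovery, how accurate can a *repeatable* partition be, and how often can it repeat?

**Contributions.** Let $\alpha(\rho)$ be the best probability that two subsamples yield the same partition, with correlation at least $\rho$ to the truth. Let $\gamma$ be the one-vertex error rate of a subsample (Definition 3).

1. **Exact Agreement Exponent:** We give an explicit $\Lambda(\rho)\asymp n\gamma\rho^2$ such that $\alpha(\rho)=e^{-(1+o(1))\Lambda(\rho)}$ when $\Lambda(\rho)\to\infty$ and the sampling probability tends to zero. This covers sparse and dense graphs.

2. **All-or-Nothing Law:** We show that $\alpha(\rho)\to1$ if and only if $n\gamma\rho^2\to0$. For fixed $\rho$, this is equivalent to exact recovery from one subsample, with no gap in the critical window.

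3. **Sharp Threshold for the Mechanism:** With the best tuning, the mechanism passes from no recovery to exact recovery at $n(\sqrt p-\sqrt q)^2=8\log n\,\log(1/\delta)/\epsilon$.

**Notation.** Hamming distance is $d(\cdot,\cdot)$, and $d_S$ counts only coordinates in $S$. Expectation given the labels $\sigma$ is $\mathbb E_\sigma$. Logarithms are natural, and limits are as $n\to\infty$.

## II. Problem Statement & Preliminaries

Let $n$ be even. Given $\sigma\in\{\pm1\}^n$, the graph $G$ contains each pair $\{i,j\}$ independently, with probability $p$ if $\sigma_i=\sigma_j$ and $q<p$ otherwise. The vector $\sigma$ is uniform unless we call the model *balanced*, in which case it is conditioned on $\sum_i\sigma_i=0$, as in [1].

Subsamples $H_1,H_2,\dots$ independently keep each edge of $G$ with probability $s$. Each is an SBM with parameters $a=sp$ and $b=sq$.

A *partition* is a pair $\{\tau,-\tau\}$ with $\tau\in\{\pm1\}^n$. It is *$\rho$-accurate* if $|\tau^\top\sigma|\ge\rho n$, that is, if its overlap rate is at least $(1+\rho)/2$.

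**Definition 1** (Agreement Probability). A *base algorithm* $f$ maps graphs to partitions. It may know the parameters and use unlimited time, fresh random bits, and a random seed shared by all runs. We set
$$\alpha(\rho)=\sup_f\ \Pr\big(f(H_1)=f(H_2)\text{ and }f(H_1)\text{ is }\rho\text{-accurate}\big).$$
The same quantity in the balanced model is $\alpha_{\rm bal}(\rho)$.

A uniform $\sigma$ is balanced with probability at least $1/\sqrt{2n}$, so
$$\alpha_{\rm bal}(\rho)\le\sqrt{2n}\,\alpha(\rho).\tag{1}$$

**Definition 2** (Edge DP). A mechanism $\mathcal M$ is $(\epsilon,\delta)$-edge DP if $\Pr(\mathcal M(G)\in\mathcal S)\le e^\epsilon\Pr(\mathcal M(G')\in\mathcal S)+\delta$ for every set $\mathcal S$ and all $G,G'$ differing in one edge.

> **Algorithm 1: Subsampling Stability Mechanism** [1], [2]
> 1. Compute $f(H_1),\dots,f(H_m)$. Let $c_1\ge c_2$ be the two largest multiplicities.
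> 2. Set $\hat d=(c_1-c_2)/(4ms)-1$.
> 3. If $\hat d+\operatorname{Lap}(1/\epsilon)>\log(1/\delta)/\epsilon$, release the mode. Otherwise output $\perp$.

By the standard argument, Algorithm 1 is $(\epsilon,2\delta)$-edge DP for every $f$ and $s$ once $m\ge3\log(1/\delta)/s$. Indeed, except with probability $\delta$, a given edge enters at most $2ms$ subsamples. It then moves $\hat d$ by at most one, and it can change the mode only if $\hat d\le0$.

**Definition 3** (One-Vertex Quantities). Let $P_+=\operatorname{Bern}(a)^{\otimes n/2}\otimes\operatorname{Bern}(b)^{\otimes n/2}$, and let $P_-$ be the same law with $a$ and $b$ exchanged. These are the two possible laws of the edges from a new vertex to a balanced labeled set. Write $\mathbb E_+$ for expectation under $P_+$, and put
$$\pi=\frac{P_-}{P_++P_-},\qquad\chi=2\pi(1-\pi),\qquad\gamma=\mathbb E_+\pi,$$
$$\Gamma(x)=\mathbb E_+\Big[1-\sqrt{1-(1-x)\chi}\,\Big],\qquad\Lambda=\Lambda(\rho)=2n\,\Gamma\big(\sqrt{1-\rho^2}\big).$$
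Also put $h=-\log\big(\sqrt{ab}+\sqrt{(1-a)(1-b)}\big)$ and $J=nh$.

We have $h\ge(\sqrt a-\sqrt b)^2/2$, with asymptotic equality when $a\to0$.

**Standing Assumptions.** All parameters may depend on $n$. In Sections III-A to III-C we assume that $a\le1/2$, that $a/b$ is bounded, that $s$ and $\rho>0$ are bounded away from $1$, and that $J\to\infty$. The last condition is the regime in which one subsample permits almost exact recovery [6].

## III. Main Results & Discussions

We first evaluate two functionals of the posterior. They yield an upper bound for all base algorithms and an algorithm that matches it. We then return to Algorithm 1.

### A. Posterior Estimates

Let $M=e^{J}\sqrt{P_+P_-}$. This is the law of $n$ i.i.d. Bernoulli variables whose parameter lies in $[b,a]$. Let $\varrho$ be the ratio of the $\operatorname{Bern}(a)$ and $\operatorname{Bern}(b)$ mass functions.

**Lemma III.1.**

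(a) *Under $\operatorname{Bern}(c)$ with $c\in[b,a]$, $\mathbb E\varrho^\ell=1+O(h)$ for every fixed integer $\ell$.*

(b) *$\mathbb E_+[\pi g(\chi)]=\mathbb E_+[\chi g(\chi)]$ for every function $g$.*

(c) *$e^{-J-O(\sqrt J)}\le\gamma\le e^{-J}$.*

(d) *$\frac12(1-x)\gamma\le\Gamma(x)\le\frac35(1-x)\gamma$ for $x\in[0,1]$. Hence $\frac12n\gamma\rho^2\le\Lambda\le\frac65n\gamma\rho^2$. Moreover, $\rho'\sim\rho$ implies $\Lambda(\rho')\sim\Lambda(\rho)$.*

*Proof.* (a) The variable $\log\varrho$ is bounded, and its second moment is $O((a-b)^2/b)=O(h)$. Its mean lies between $-\mathrm{KL}(b\|a)$ and $\mathrm{KL}(a\|b)$, which are also $O(h)$. Expand $e^{\ell\log\varrho}$ to second order.

(b) Exchanging the two halves of the coordinates exchanges $P_+$ and $P_-$ and preserves $\chi$. So the right side may be computed under $(P_++P_-)/2$. Both sides then equal $\sum g(\chi)P_+P_-/(P_++P_-)$.

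(c) With $z=\log(P_+/P_-)$, we have $\gamma=e^{-J}\mathbb E_M[1/(2\cosh(z/2))]$. This gives the upper bound. Under $M$, the variable $z$ has mean zero and variance $O(J)$. Jensen's inequality gives $\gamma\ge\frac12e^{-J-\mathbb E_M|z|/2}$.

(d) Use $1-\sqrt{1-y}=y/(1+\sqrt{1-y})$ with $y=(1-x)\chi\le\frac12$, together with $\mathbb E_+\chi=\gamma$ from (b). ∎

Set $k=\lceil ne^{-J/8}\rceil$, and call $\sigma$ *typical* if $|\sum_i\sigma_i|\le k$. When $J\le3\log n$,
$$k\ge\max(n^{5/8},n\gamma),\qquad kh\le2Je^{-J/8},\qquad\Pr(\sigma\text{ atypical})\le2e^{-k^2/(2n)}\to0.\tag{2}$$
Let $L_\xi$ be the likelihood of a subsample $H$ under labels $\xi$. The posterior weight of labelings far from $\pm\sigma$ is controlled by
$$\zeta=\min\Big(1,\sum_{k<d(\xi,\sigma)<n-k}L_\xi/L_\sigma\Big).$$

**Lemma III.2.** *For large $n$, $\mathbb E_\sigma\zeta\le e^{-kJ/4}$.*

*Proof.* If $d(\xi,\sigma)=j$, then $\mathbb E_\sigma\sqrt{L_\xi/L_\sigma}=e^{-j(n-j)h}$. Since $\min(1,\sum y_i)\le\sum\sqrt{y_i}$,
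$$\mathbb E_\sigma\zeta\le2\sum_{k<j\le n/2}(en/j)^je^{-jJ/2}\le2\sum_{j>k}e^{j(1-3J/8)}\le e^{-kJ/4}.\qquad∎$$

For $U\subseteq[n]$, let $\mathcal N$ be the set of $\xi$ that agree with $\sigma$ outside $U$ and satisfy $d(\xi,\sigma)\le k$. Let $\langle\cdot\rangle$ denote the average over independent $\xi,\xi'\in\mathcal N$, each drawn in proportion to its likelihood. Define
$$Y=\langle x^{d(\xi,\sigma)}\rangle,\qquad Z=\langle x^{d(\xi,\xi')}\rangle.$$
The next lemma says that the vertices contribute almost independently to these quantities, even at exponentially small scales.

**Lemma III.3** (Cavity Estimate). *Let $J\le3\log n$, and let $x<1$ be bounded away from $0$. The following hold uniformly over $U$ and typical $\sigma$.*

(a) *For large $n$, $\mathbb E_\sigma\langle\mathbf 1\{\xi_i\ne\sigma_i\}\rangle\le2\gamma$ for all $i\in U$.*

(b) *If $\liminf n\Gamma(x)>0$, then $\mathbb E_\sigma[Z^{1/2}]$ and $\mathbb E_\sigma[YZ^{-1/2}]$ are both $\exp\big(-(1+o(1))|U|\Gamma(x)\big)$.*

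*Proof.* Let $W(y,z)$ be either $z^{1/2}$ or $yz^{-1/2}$. For $S\subseteq U$, define $Y_S,Z_S$ with $d_S$ in place of $d$, and put $\Phi(S)=\mathbb E_\sigma W(Y_S,Z_S)$. Then $\Phi(\emptyset)=1$. Fix $i\in U\setminus S$. We will show that
$$\Phi(S\cup\{i\})=\big(1-(1+o(1))\Gamma(x)\big)\Phi(S)+O(e^{-kJ/5}).\tag{3}$$

*Step 1: freeing vertex $i$.* Enlarge $\mathcal N$ by omitting coordinate $i$ from the distance constraint. The added labelings are at distance $k+1$ from $\sigma$, so each $Y$ and $Z$ changes by at most $2\zeta$. These quantities lie in $[x^{2k+2},1]$, where $W$ is $e^{O(k)}$-Lipschitz. By Lemma III.2, both values of $\Phi$ change by $O(e^{-kJ/5})$. We may therefore prove (3) for the enlarged set.

*Step 2: factorization.* Condition on the graph $H_{-i}$ obtained by deleting $i$. Add an independent loop at $i$ with probability $a$, which does not affect any posterior. The $n$ edge indicators at $i$ now have a product law $R_\xi$ under labels $\xi$.

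Choose a balanced $\sigma^0$ with $d(\sigma^0,\sigma)\le k$. Order the coordinates so that, for $u\in\{\pm\}$, coordinate $j$ of $P_u$ has parameter $a$ exactly when $u\sigma_i\sigma^0_j=1$. If $\xi_i=u\sigma_i$, then $R_\xi$ and $P_u$ differ only where $\xi_j\neq\sigma_j^0$, hence in at most $2k+1$ coordinates. Put $X_\xi=R_\xi/P_u$.

Let $\nu$ be the law on the allowed $\xi_{-i}$ that is proportional to the likelihood of $H_{-i}$. Let $Y^\circ,Z^\circ$ be the versions of $Y_S,Z_S$ under $\nu$, and let $\xi^u$ extend $\xi_{-i}$ by $\xi_i=u\sigma_i$. Define $X_u$, $X'_u$ and $X_{uu'}$ by
$$\mathbb E_\nu R_{\xi^u}=P_uX_u,\qquad\mathbb E_\nu\big[R_{\xi^u}x^{d_S(\xi,\sigma)}\big]=Y^\circ P_uX_u',$$
$$\mathbb E_{\nu\otimes\nu}\big[R_{\xi^u}R_{(\xi')^{u'}}x^{d_S(\xi,\xi')}\big]=Z^\circ P_uP_{u'}X_{uu'}.$$
Each of these eight variables is a convex combination of variables $X_\xi$ or $X_\xi X_{\xi'}$, with weights determined by $H_{-i}$. We have
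$$Y_S=Y^\circ\frac{\sum_uP_uX_u'}{\sum_uP_uX_u},\qquad Z_S=Z^\circ\frac{\sum_{u,u'}P_uP_{u'}X_{uu'}}{(\sum_uP_uX_u)^2}.$$
Adding $i$ to $S$ multiplies these by $1-(1-x)\hat\pi$ and $1-(1-x)\hat\chi$, respectively, where
$$\hat\pi=\frac{P_-X'_-}{\sum_uP_uX_u'},\qquad\hat\chi=\frac{\sum_{u\ne u'}P_uP_{u'}X_{uu'}}{\sum_{u,u'}P_uP_{u'}X_{uu'}}.$$
Let $\Xi\ge1$ be the maximum of the eight variables, of $X_\sigma$, and of their reciprocals. Then $\hat\pi/\pi$ and $\hat\chi/\chi$ lie in $[\Xi^{-2},\Xi^2]$, and
$$K:=X_\sigma\,W(Y_S,Z_S)/W(Y^\circ,Z^\circ)\in[\Xi^{-5},\Xi^5].$$

*Step 3: $\Xi$ is close to one.* Let $X$ be $X_\xi$ or $X_\xi X_{\xi'}$. It is a product of bounded powers of $\varrho$ over $O(k)$ distinct coordinates, and $kh\to0$. Under both $P_+$ and $M$, Lemma III.1(a) gives $\mathbb EX^\ell=1+O(kh)$ for each fixed integer $\ell$. By Cauchy–Schwarz, $\mathbb E|X^\ell-1|=O(\sqrt{kh})$.

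For $\ell\ge1$, the function $\max(X,1/X)^\ell-1$ is convex in $X$ and is at most $|X^\ell-1|+|X^{-\ell}-1|$. Hence $\mathbb E[\Xi^\ell-1]=O(\sqrt{kh})$ under both laws. Since $P_+\pi\le e^{-J}M$, (2) and Lemma III.1(c) give
$$\mathbb E_+[\Xi^\ell-1]=o(1),\qquad\mathbb E_+[\pi(\Xi^\ell-1)]=O\big(e^{-J}\sqrt{kh}\big)=o(\gamma).\tag{4}$$

For part (a), take $S=\emptyset$. Step 1 added only labelings with $\xi_i\ne\sigma_i$, so the original flip probability is at most $\hat\pi$. Its conditional mean is at most $\mathbb E_+[\pi\Xi^3]=(1+o(1))\gamma$.

*Step 4: the increment.* Put $\Psi(y,z)=W\big(1-(1-x)y,\,1-(1-x)z\big)-1$. This function vanishes at the origin and is $O(1-x)$-Lipschitz on $[0,1]^2$. As $\chi\le2\pi$,
$$|K\Psi(\hat\pi,\hat\chi)-\Psi(\pi,\chi)|=O\big((1-x)\,\pi\,(\Xi^7-1)\big).$$
By Lemma III.1(b), $\mathbb E_+\Psi(\pi,\chi)=-\Gamma(x)$ for both choices of $W$. So (4) and Lemma III.1(d) yield
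$$\mathbb E_+K=1+o(1),\qquad\mathbb E_+[K\Psi(\hat\pi,\hat\chi)]=-(1+o(1))\Gamma(x).$$
The edges at $i$ have law $X_\sigma P_+$, and $W$ is multiplicative. After multiplication by $W(Y^\circ,Z^\circ)$, these two expectations are therefore the conditional means of $W(Y_S,Z_S)$ and of its increment. The estimates are uniform in $H_{-i}$, and averaging proves (3).

*Step 5: iteration.* Write $\Gamma=\Gamma(x)\le\gamma=o(1)$. By (2) and $\liminf n\Gamma>0$, we have $e^{-kJ/5}=o(\Gamma e^{-3n\Gamma})$. By induction on $|S|$, $\Phi(S)\ge e^{-3|S|\Gamma}$, and the additive error in (3) is $o(\Gamma)\Phi(S)$. Multiplying the $|U|$ ratios proves (b). ∎

**Remark III.1.** Suppose $\liminf\Lambda>0$. Since $\Lambda\le\frac65n\rho^2e^{-J}$, we have $J\le3\log n$ for large $n$. For the same reason, each of
$$e^{-kJ/5},\qquad e^{-k^2/(2n)},\qquad e^{-n\rho^2/(4J^2)}$$
is $e^{-\omega(\Lambda)}$. We call such terms *negligible*. Negligible summands and factors $1+o(1)$ can be absorbed into the $o(\Lambda)$ term of the exponents below.

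### B. General Upper Bound for All Base Algorithms

#### 1) Auxiliary Results for the Upper Bound

The shared edges of $H_1$ and $H_2$ are scattered over the whole graph. The first lemma moves them into one induced subgraph.

Given $\sigma$, let $F$ contain each vertex independently with probability $\kappa\ge\sqrt s$. Let $H',H''$ be SBMs with parameters $a,b$ that coincide on the pairs inside $F$ and are otherwise independent.

**Lemma III.4.** *For every $\sigma$ and every real function $g$ of a graph,*
$$(\mathbb E_\sigma g(H_1))^2\le\mathbb E_\sigma[g(H_1)g(H_2)]\le\mathbb E_\sigma[g(H')g(H'')].$$

*Proof.* Expand $g$ in products of standardized edge indicators, with coefficients $\hat g_D$ indexed by sets $D$ of pairs. The indicators in $H_1$ and $H_2$ of a pair with parameter $p_e\in\{p,q\}$ have correlation $\theta_e=s(1-p_e)/(1-sp_e)\in[0,s]$. The three expressions are
$$\hat g_\emptyset^2,\qquad\sum_D\hat g_D^2\prod_{e\in D}\theta_e,\qquad\sum_D\hat g_D^2\,\kappa^{v(D)},$$
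where $v(D)\le2|D|$ is the number of vertices covered by $D$. Finally, $\kappa^{v(D)}\ge s^{|D|}$. ∎

The second lemma supplies the function for the Schur test.

**Lemma III.5.** *Let $\tau\in\{\pm1\}^U$, $r\in(0,1)$ and $x=\sqrt{1-r^2}$. There is a positive function $\phi_\tau$ on $\{\pm1\}^U$ with the following property. Suppose that*
$$\sum_{i\in U}\tau_i\sigma_i-\Big|\sum_{i\in U}\sigma_i\Big|\ge r|U|,\tag{5}$$
*and that a finite measure $\mu$ on $\{\pm1\}^U$ is invariant under the permutations of $U$ that preserve $\sigma$. Then*
$$\sum_\xi\mu(\xi)\phi_\tau(\xi)\le\phi_\tau(\sigma)\sum_\xi\mu(\xi)\,x^{d(\xi,\sigma)}.$$

*Proof.* Bars denote averages over $U$. Choose $t$ with $\tanh2t=r$, so that $\cosh2t-r\sinh2t=x$. Put $z=\bar\tau\sinh2t$.

Suppose (5) holds. Then the sets $U_\pm=\{i\in U:\sigma_i=\pm1\}$ are nonempty. Let $r_\pm\in[-1,1]$ be the average of $\tau_i\sigma_i$ over $U_\pm$. From $(1\pm\bar\sigma)r_\pm=\overline{\tau\sigma}\pm\bar\tau$ and (5), we get $r_\pm\ge r\pm\bar\tau$. Therefore
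$$0<\cosh2t-r_\pm\sinh2t\le x\mp z.$$
In particular $|z|<x$, unless no $\sigma$ satisfies (5), in which case there is nothing to prove. Define
$$\phi_\tau(\xi)=\exp\sum_{i\in U}(t\tau_i+t')\xi_i,\qquad e^{-2t'}=\sqrt{\frac{x+z}{x-z}}.$$
Flipping coordinate $i$ of $\sigma$ multiplies $\phi_\tau$ by $y_i=e^{-2t'\sigma_i}(\cosh2t-\tau_i\sigma_i\sinh2t)$. The average of $y_i$ over each of $U_\pm$ is at most $\sqrt{x^2-z^2}\le x$.

Under $\mu$, given the numbers $j_\pm$ of flips in $U_\pm$, the two flipped sets are uniform and independent. Maclaurin's inequality states that the mean product over $j$-subsets of positive numbers is at most the $j$th power of their mean. So the conditional mean of $\phi_\tau(\xi)/\phi_\tau(\sigma)$ is at most $x^{j_++j_-}$. ∎

#### 2) Main Result for the Upper Bound

**Theorem III.1.** *If $\liminf\Lambda>0$, then*
$$\alpha(\rho)\le\exp\big(-(1-\sqrt s-o(1))\,\Lambda\big).$$

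*Proof.* Fix the shared seed, and let $g_T(H)$ be the probability that $f(H)$ is the partition $T$. Take $\kappa=\max(\sqrt s,2/J)$ and $U=[n]\setminus F$. Applying Lemma III.4 to $g_T$ for each $\sigma$ and each $\rho$-accurate $T$, we may replace $(H_1,H_2)$ by $(H',H'')$.

*Step 1: orienting the output.* Write $f(H')=\{\pm\tau\}$ with $\tau^\top\sigma\ge0$. The set $F$ is independent of $(\sigma,\tau)$. By Hoeffding's inequality, outside an event of negligible probability, $\sigma$ is typical and
$$\big||F|-\kappa n\big|\le\frac nJ,\qquad\Big|\sum_U\sigma_i\Big|\le\frac{\rho n}J,\qquad\Big|\sum_F\tau_i\sigma_i-\kappa\,\tau^\top\sigma\Big|\le\frac{\rho n}J.\tag{6}$$
If also $\tau^\top\sigma\ge\rho n$, then $\sum_F\tau_i\sigma_i>0$, and (5) holds with
$$r=\rho\,\frac{1-\kappa-2/J}{1-\kappa+1/J}\sim\rho.$$
Put $x=\sqrt{1-r^2}$.

Condition on $\mathcal F=(F,\sigma_F,H'[F])$, with $|F|$ as in (6). Now $\sigma_U$ is uniform, and given $\sigma$ the two graphs are i.i.d. copies of a graph $H$. Represent each partition by the $\tau$ with $\sum_F\tau_i\sigma_i>0$, discarding ties. Let $\mathcal B_\tau$ be the set of typical $\sigma$ satisfying (5). It remains to bound the mean of
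$$\Sigma=\sum_\tau\mathbb E\big[\mathbf 1\{\sigma\in\mathcal B_\tau\}\,(\mathbb E_\sigma g_\tau)^2\ \big|\ \mathcal F\big].$$

*Step 2: a weight on graphs.* Define $\tilde Y,\tilde Z$ like $Y,Z$, but using the full posterior given $(H,\sigma_F)$. Put
$$w=\max(\tilde Z,x^{2k})^{1/2}\le1.$$
This weight is a function of $H$ and $\mathcal F$ only. None of $Y,Z,\tilde Y,\tilde Z$ depends on $H[F]$, so conditioning on $H[F]$ does not change their law given $\sigma$.

Since $|U|\le n-n/J<n-k$, the posterior mass outside $\mathcal N$ is at most $\zeta$. Thus $w$ and $\tilde Y/w$ differ from $Z^{1/2}$ and $YZ^{-1/2}$ by at most $e^{O(k)}\zeta$. Lemmas III.1(d), III.2 and III.3(b) show that, for every typical $\sigma$,
$$\max\big(\mathbb E_\sigma w,\ \mathbb E_\sigma[\tilde Y/w]\big)\le V:=\exp\big(-\tfrac12(1-\sqrt s-o(1))\Lambda\big).\tag{7}$$

*Step 3: the Schur test.* Let $\hat\phi_\tau(H)$ be the posterior mean of $\phi_\tau$. The measure $\mu(\xi)=\mathbb E_\sigma[\Pr(\sigma_U=\xi\mid H,\mathcal F)/w]$ has the invariance required in Lemma III.5. So for $\sigma\in\mathcal B_\tau$,
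$$\mathbb E_\sigma[\hat\phi_\tau/w]\le\phi_\tau(\sigma)\,\mathbb E_\sigma[\tilde Y/w]\le V\phi_\tau(\sigma).$$
By Cauchy–Schwarz and $g_\tau^2\le g_\tau$,
$$(\mathbb E_\sigma g_\tau)^2\le\mathbb E_\sigma[\hat\phi_\tau/w]\ \mathbb E_\sigma[g_\tau w/\hat\phi_\tau]\le V\,\mathbb E_\sigma\big[g_\tau w\,\phi_\tau(\sigma)/\hat\phi_\tau\big].$$
Insert this in $\Sigma$ and drop the indicator. The ratio $\phi_\tau(\sigma)/\hat\phi_\tau$ has mean one given $(H,\mathcal F)$, and $\sum_\tau g_\tau\le1$. Hence $\Sigma\le V\,\mathbb E[w\mid\mathcal F]$.

Averaging over $\mathcal F$ and using (7) once more bounds the agreement probability by $V^2$ plus negligible terms. ∎

### C. Correlated Sampling-Based Algorithm

For the matching algorithm, let $r=\rho(1+1/J)$ and $x=\sqrt{1-r^2}$. Let $Q_\xi$ be the law of the partition obtained by flipping each coordinate of $\xi$ independently with probability $(1-r)/2$. Then $\mathbf v_\xi=(\sqrt{Q_\xi(T)})_T$ is a unit vector indexed by partitions, and $\mathbf v_{-\xi}=\mathbf v_\xi$.

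> **Algorithm 2: Posterior Root Rounding**
> 1. Use as shared seed i.i.d. standard exponential variables $\eta_T$, one for each partition.
> 2. Compute $\bar{\mathbf v}=\sum_\xi L_\xi\mathbf v_\xi\big/\sum_\xi L_\xi$ and $\psi=\bar{\mathbf v}/\|\bar{\mathbf v}\|_2$.
> 3. Output the partition $T$ that minimizes $\eta_T/\psi_T^2$.

#### 1) Auxiliary Result for Correlated Sampling

Step 3 is the exponential-clock coupling; see, e.g., [18]. For i.i.d. inputs it loses only a logarithmic factor, which preserves the exponent.

**Lemma III.6.** *Let $\psi,\psi'$ be i.i.d. unit vectors with positive entries. Let $\mathcal A$ be a nonempty set of indices, and put $\mathcal V=\sum_{T\in\mathcal A}(\mathbb E\psi_T)^2$. Step 3 selects the same element of $\mathcal A$ for $\psi$ and $\psi'$ with probability at least*
$$\max\Big\{\frac{\mathcal V}{4\log(9/\mathcal V)},\ 1-5\sqrt{1-\mathcal V}\Big\}.$$

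*Proof.* Let $\mu_T=\psi_T^2$, $\mu'_T=(\psi'_T)^2$ and $\beta=\sum_{T\in\mathcal A}\min(\mu_T,\mu_T')$. Given the vectors, both runs select $T$ with probability
$$\Big(\sum_{T'}\max\Big(\frac{\mu_{T'}}{\mu_T},\frac{\mu'_{T'}}{\mu'_T}\Big)\Big)^{-1}\ge\frac{\min(\mu_T,\mu'_T)}{2-\beta}.$$
The conditional success probability is thus at least $\beta/(2-\beta)\ge\max(\beta/2,\,2\beta-1)$.

Let $X,X'$ be positive i.i.d. variables, let $y=(\mathbb EX^2)^{1/2}$, and let $\lambda\in(0,1)$. Split $\mathbb EX=\int_0^\infty\Pr(X>t)\,dt$ at $\lambda y$ and $y/\lambda$. The outer parts are at most $\lambda y$ and $\lambda y/2$. On the middle part, use Cauchy–Schwarz and $\mathbb E\min(X,X')^2=\int_0^\infty2t\Pr(X>t)^2dt$. This gives
$$\mathbb EX\le\tfrac32\lambda y+\sqrt{\log(1/\lambda)\ \mathbb E\min(X,X')^2}.$$
Apply this to each $\psi_T$ and take the Euclidean norm over $\mathcal A$:
$$\sqrt{\mathcal V}\le\tfrac32\lambda+\sqrt{\log(1/\lambda)\,\mathbb E\beta}.$$
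The choice $\lambda=\sqrt{\mathcal V}/3$ gives $\mathbb E\beta\ge\mathcal V/(2\log(9/\mathcal V))$, which proves the first bound.

For the second,
$$\beta\ge\sum_{T\in\mathcal A}\psi_T\psi_T'-\tfrac12\|\mu-\mu'\|_1\ge\sum_{T\in\mathcal A}\psi_T\psi_T'-\|\psi-\psi'\|_2.$$
Also $\mathbb E\|\psi-\psi'\|_2^2\le2(1-\mathcal V)$. Hence $\mathbb E\beta\ge1-(1+\sqrt2)\sqrt{1-\mathcal V}$. ∎

#### 2) Main Result for Correlated Sampling

**Theorem III.2.** *Suppose $\liminf\Lambda>0$. There is $\Lambda'=(1+o(1))\Lambda$ such that, for every typical $\sigma$, Algorithm 2 returns the same $\rho$-accurate partition on $H_1$ and $H_2$ with probability at least*
$$\max\Big\{\frac{e^{-\Lambda'}}{4\Lambda'+9},\ 1-5\sqrt{\Lambda'}\Big\}.$$

*Proof.* By the first inequality of Lemma III.4, applied for each seed, we may treat the two graphs as independent given $\sigma$.

Let $d=d(\xi,\xi')$. Before $\tau$ and $-\tau$ are identified, the square roots of the two noise laws have inner product $x^d$. Identifying them can only increase it, by Cauchy–Schwarz. The inequality $\sqrt{y+z}\le\sqrt y+\sqrt z$ bounds the increase, and we obtain
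$$x^d\le\mathbf v_\xi^\top\mathbf v_{\xi'}\le x^d+x^{n-d}.$$

Take $U=[n]$. The posterior is symmetric under a global flip and has mass at most $\zeta$ outside $\pm\mathcal N$. Since all vectors are nonnegative,
$$\mathbf v_\sigma^\top\bar{\mathbf v}\ge(1-\zeta)Y,\qquad\|\bar{\mathbf v}\|_2\le\big((1+x^{n-4k})Z\big)^{1/2}+\zeta.$$
Here $x^{n-4k}\le e^{-n\rho^2/4}\to0$ and $Z\ge x^{2k}$. It follows that
$$\mathbf v_\sigma^\top\psi\ge(1-o(1))\,YZ^{-1/2}-2x^{-2k}\zeta.$$
Lemmas III.2 and III.3(b) give $\mathbb E_\sigma[\mathbf v_\sigma^\top\psi]\ge e^{-(1+o(1))\Lambda/2}$.

Let $\mathcal A$ be the set of $\rho$-accurate partitions. Hoeffding's inequality gives $Q_\sigma(\mathcal A^c)\le e^{-n\rho^2/(2J^2)}$. By Cauchy–Schwarz on $\mathcal A$ and on $\mathcal A^c$,
$$\sqrt{\mathcal V}\ge\mathbb E_\sigma[\mathbf v_\sigma^\top\psi]-\sqrt{Q_\sigma(\mathcal A^c)}\ge e^{-(1+o(1))\Lambda/2}.$$
Lemma III.6 completes the proof. ∎

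**Corollary III.1** (Exact Agreement Exponent). *If $s\to0$ and $\Lambda\to\infty$, then*
$$-\log\alpha(\rho)\ \sim\ 2n\,\mathbb E_+\Big[1-\sqrt{1-2\pi(1-\pi)\big(1-\sqrt{1-\rho^2}\big)}\,\Big].$$
*If also $\Lambda/\log n\to\infty$, the same holds for $\alpha_{\rm bal}(\rho)$.*

*Proof.* Combine Theorems III.1 and III.2 with (1) and (2). Every balanced $\sigma$ is typical. ∎

**Corollary III.2** (All-or-Nothing Law). *We have*
$$\alpha(\rho)\to1\iff n\gamma\rho^2\to0,\qquad\alpha(\rho)\to0\iff n\gamma\rho^2\to\infty.$$
*For fixed $\rho\in(0,1)$, $\alpha(\rho)\to1$ if and only if $\{\pm\sigma\}$ can be recovered from $H_1$ with probability tending to one.*

*Proof.* We argue along subsequences and use $\Lambda\asymp n\gamma\rho^2$. If $\Lambda\to\infty$, then $\alpha\to0$ by Theorem III.1. If $\Lambda\asymp1$, the two theorems keep $\alpha$ away from both $0$ and $1$. It remains to show that $\Lambda\to0$ implies $\alpha\to1$.

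Suppose first that $n\gamma$ is bounded away from zero. For small fixed $t>0$, put $\rho_t=\sqrt{t/(n\gamma)}\le\frac12$. Eventually $\rho\le\rho_t$, so Theorem III.2 gives $\liminf\alpha(\rho)\ge1-O(\sqrt t)$. Let $t\to0$.

Suppose instead that $n\gamma\to0$. We claim that a posterior sample equals $\pm\sigma$ with probability tending to one. If $J\le3\log n$, its failure probability is at most $2n\gamma+o(1)$, by (2) and Lemmas III.2 and III.3(a). If $J>3\log n$, the computation in Lemma III.2 bounds it by $2\sum_{j\ge1}(ne^{-J/2})^j\to0$. Exact recovery implies $\alpha\to1$.

For fixed $\rho$, this proves the cycle of implications $\alpha\to1\Rightarrow n\gamma\to0\Rightarrow$ exact recovery $\Rightarrow\alpha\to1$. ∎

**Remark III.2.** Suppose $J\sim I\log n$ with $0<I<1$. One subsample suffices to label all but $n^{1-I+o(1)}$ vertices correctly. Yet a partition that repeats with constant probability can have correlation only up to $n^{-(1-I)/2+o(1)}$. For any fixed overlap rate strictly between $1/2$ and $1$, the best agreement probability is $\exp(-n^{1-I+o(1)})$.

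### D. Subsampling Stability-Based Mechanism

We use the following theorem of Deng, Ling and Strohmer [8]. Consider the balanced SBM with edge probabilities $A'\log n/n$ and $B'\log n/n$, where $A'>B'>0$ are constants and $(\sqrt{A'}-\sqrt{B'})^2>2$. Then the signs of the Fiedler vector of the unnormalized Laplacian give the planted partition with probability $1-o(1)$. This is the base algorithm of [1].

**Theorem III.3** (Sharp Threshold). *Fix $\epsilon>0$, $\rho\in(0,1)$ and $A>B>0$, and let $\delta\to0$. Consider the balanced SBM with*
$$(p,q)=(A,B)\cdot\frac{\log n\,\log(1/\delta)}{\epsilon n},\qquad p\le1.$$

(a) *Suppose $(\sqrt A-\sqrt B)^2<8$. For every base algorithm, every $s\in[n^{-10},1]$ and every $m\ge1/(4s)$, Algorithm 1 releases a $\rho$-accurate partition with probability $o(1)$.*

(b) *Suppose $(\sqrt A-\sqrt B)^2>8$. With spectral clustering, a suitable $s$ and any $m$, Algorithm 1 releases the planted partition with probability $1-o(1)$.*

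*Proof.* Put $t=(\sqrt A-\sqrt B)^2$ and $s_*=\epsilon/(4\log(1/\delta))$, so that $s_*\to0$.

(a) Choose $c>0$ with $(1+c)t<8$. If $s>(1+c)s_*$, then $\hat d\le1/(4s)$, and the release probability is at most $\delta^{c/(1+c)}\to0$.

Now let $s\le(1+c)s_*$. A base algorithm can thin its own input, so $\alpha_{\rm bal}$ is nondecreasing in $s$. At rate $(1+c)s_*$ the standing assumptions hold and $J\sim\frac{(1+c)t}8\log n$. Lemma III.1, Theorem III.1 and (1) give $\alpha_{\rm bal}(\rho)\le e^{-n^{c'}}$ for some $c'>0$.

If $c_1\le4ms$, then $\hat d\le0$ and the release probability is at most $\delta/2$. If $c_1>4ms\ge1$ and the mode is $\rho$-accurate, then at least $c_1(c_1-1)\ge8m^2s^2$ ordered pairs of runs agree on a $\rho$-accurate partition. By Markov's inequality, this has probability at most $\alpha_{\rm bal}(\rho)/(8s^2)\to0$.

(b) Choose $c>0$ with $(1-c)t>8$, and set $s=(1-c)s_*$. Each subsample satisfies the condition of [8]. By Markov's inequality, with probability $1-o(1)$ at least $(1-c/4)m$ runs return the planted partition. In that case
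$$\hat d\ge\frac{1-c/2}{1-c}\cdot\frac{\log(1/\delta)}\epsilon-1,$$
which exceeds the release threshold by an amount tending to infinity. ∎

**Remark III.3.** The tuning in [1] is $s=\epsilon/(32\log n)$. For $\delta=n^{-\theta}$ with fixed $0<\theta<8$, the same proof places its transition at $n(\sqrt p-\sqrt q)^2=64\log^2n/\epsilon$.

## IV. Comparisons

Table I compares the degrees needed when $\epsilon$ and $p/q>1$ are fixed and $\delta$ is inverse polynomial in $n$. The subsampling stability mechanism needs a denser graph to beat random guessing than other private algorithms need to recover every label.

**Table I: Order of the expected degree $np$.**

| Method | Goal | Degree |
|---|---|---|
| Semidefinite programming [10] | Exact recovery | $\log n$ suffices |
| Disjoint-star algorithm [11] | Exact recovery in near-linear time | $\log^{3/2}n$ suffices |
| Algorithm 1, spectral clustering | Exact recovery | $\log^2n$ suffices |
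| Algorithm 1, any base algorithm | Any fixed overlap rate above $1/2$ | $\log^2n$ is necessary |

## V. Conclusion

We determined how accurate a repeatable partition of a subsampled binary SBM can be, and the exact exponent of the probability that it repeats. Repeatable partial recovery has the same threshold as exact recovery. As a result, the subsampling stability mechanism has no partial recovery phase, and spectral clustering is an optimal base algorithm for it.

Three questions remain. For constant $s$, which lies outside the range the mechanism can use as $\delta\to0$, our two exponents differ by the factor $1-\sqrt s$. Algorithm 2 takes exponential time, and we do not know whether its exponent can be attained efficiently. Finally, our analysis does not cover bounded $J$ or more than two communities.

## References

[1] A. Koskela, M. Seif, and A. J. Goldsmith, "On the price of differential privacy for spectral clustering over stochastic block models," arXiv:2505.05816, 2025.

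[2] A. Thakurta and A. Smith, "Differentially private feature selection via stability arguments, and the robustness of the Lasso," COLT, 2013.

[3] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Found. Trends Theor. Comput. Sci.*, 2014.

[4] M. Seif, Y. Chen, A. J. Goldsmith, and H. V. Poor, "Differentially private sketch-and-solve for community detection via semidefinite programming," *IEEE J. Sel. Areas Inf. Theory*, 2024.

[5] E. Abbe, A. S. Bandeira, and G. Hall, "Exact recovery in the stochastic block model," *IEEE Trans. Inf. Theory*, 2016.

[6] E. Mossel, J. Neeman, and A. Sly, "Consistency thresholds for the planted bisection model," *Electron. J. Probab.*, 2016.

[7] A. Y. Zhang and H. H. Zhou, "Minimax rates of community detection in stochastic block models," *Ann. Statist.*, 2016.

[8] S. Deng, S. Ling, and T. Strohmer, "Strong consistency, graph Laplacians, and the stochastic block model," *J. Mach. Learn. Res.*, 2021.

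[9] M. Seif, D. Nguyen, A. Vullikanti, and R. Tandon, "Differentially private community detection for stochastic block models," ICML, 2022.

[10] H. Chen et al., "Private estimation algorithms for stochastic block models and mixture models," NeurIPS, 2023.

[11] V. Cohen-Addad, A. Epasto, H. Kaplan, H. Komlós, and S. Lattanzi, "An efficient private algorithm for community detection," arXiv:2606.14540, 2026.

[12] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell, "Reproducibility in learning," STOC, 2022.

[13] M. Bun et al., "Stability is stable: Connections between replicability, privacy, and adaptive generalization," STOC, 2023.

[14] M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, and C. Ye, "Replicability in high dimensional statistics," arXiv:2406.02628, 2024.

[15] A. Bogdanov and E. Mossel, "On extracting common random bits from correlated sources," *IEEE Trans. Inf. Theory*, 2011.

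[16] R. Raz, "A counterexample to strong parallel repetition," FOCS, 2008.

[17] B. Barak, M. Hardt, I. Haviv, A. Rao, O. Regev, and D. Steurer, "Rounding parallel repetitions of unique games," FOCS, 2008.

[18] R. Moulton and Y. Jiang, "Maximally consistent sampling and the Jaccard index of probability distributions," ICDM, 2018.

[19] M. Talagrand, *Mean Field Models for Spin Glasses*, vol. I. Springer, 2011.
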